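# Shadow tomography beyond rank-1 measurement frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight rank-1 measurement frames minimize the average error of shadow tomography. We ask which frames minimize the *worst-case* error of fidelity estimation when the number of outcomes $n$ is limited, and find that rank one is far from optimal. We consider the estimators given by a fixed dual frame, and measure errors by their single-shot second moment, which exceeds the variance by at most one. For every informationally complete measurement in dimension $d$, the product of the average and worst-case errors, over input states and pure targets, is at least $d^4/[(d+1)n]$. For all $d$ and $d^2\le n\le d^3$, a randomized construction attains this bound, up to universal constants, along the whole trade-off curve. The optimal worst-case error is therefore $\Theta(\sqrt{d^3/n})$, whereas rank-1 frames cannot go below $d^3/n$. In particular, the best measurements with exactly $d^2$ outcomes have error $\Theta(\sqrt d)$, against $d$ for a SIC, and at least half of their elements must have effective rank of order $\sqrt d$. For Hilbert–Schmidt normalized observables of higher rank, we determine the optimum up to logarithmic factors.

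## I. Introduction

Shadow tomography predicts many properties of a quantum state from one set of measurement records [1,2]. It can be carried out with any informationally complete positive operator-valued measure (POVM) [3,4]. Innocenti *et al.* [5] showed that the classical shadows of such a measurement are the elements of a dual frame, and used this description to study two figures of merit: the error averaged over input states, and the error for the least favorable state.

The averaged problem is well understood. Tight rank-1 frames are optimal [5,6], and the best attainable error grows as the elements become more mixed [7]. Symmetric informationally complete measurements (SICs), where they exist, reach the optimum with the minimal number $d^2$ of outcomes. Minimal measurements are also the natural choice for single-setting experiments [8,9].

The worst case is more demanding. Yang, Chen and Zhu [10] proved that a rank-1 frame with $n$ outcomes, processed with the canonical estimator, has error $\Omega(d^3/n)$ for some fidelity. They also constructed frames with $O(d^3)$ outcomes and constant error. Restricting attention to rank one may look harmless, since splitting an element into rank-1 pieces never loses information. Splitting does, however, increase $n$.

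Here we ask whether, *for a given number of outcomes, one can improve the worst-case error by giving up some average performance*. To our knowledge this question has not been considered. We show that for fidelity estimation with a fixed dual frame the two errors can be exchanged, and that the quantity which cannot be reduced is their product. For $d^2\le n\le d^3$ and $1\le t\le\sqrt{d^3/n}$, elements of rank $O(t)$ can achieve average error $O(t)$ together with worst-case error $O(d^3/nt)$, and no frame improves on this product by more than a constant. A SIC sits at one end of the curve. At the other end are minimal measurements, existing in every dimension, whose worst-case error is of order $\sqrt d$ rather than $d$.

*Outline —* Section II defines the errors. Section III proves the lower bounds, and Sec. IV constructs frames that attain them. Section V treats observables of higher rank. Section VI compares the results with earlier work, and Sec. VII concludes. The technical proofs are in the appendices.

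## II. Errors of a measurement frame

*Notation —* We write $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$, and denote the trace, Hilbert–Schmidt and operator norms by $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$. The projector onto a unit vector $\phi$ is $\mathbb P_\phi$. Throughout, $d\ge2$, and $C$ is a universal constant that may change from line to line.

A *measurement frame* is an informationally complete POVM $(\mu_b)_{b=1}^n$ on $\mathbb C^d$ with nonzero elements. We set

$$
w_b=\operatorname{tr}\mu_b,\qquad k_b=\frac{w_b}{\|\mu_b\|_{\rm op}},\qquad \Lambda=\frac{d^3}{n}.
$$

Thus $\sum_bw_b=d$. We call $k_b$ the *effective rank* of $\mu_b$, and note that $1\le k_b\le\operatorname{rank}\mu_b$.

A *dual frame* is a family of Hermitian operators $\tilde\mu_b$ such that $\sum_b\langle O,\tilde\mu_b\rangle\mu_b=O$ for every Hermitian $O$. It gives the unbiased estimator $\hat o(b)=\langle O,\tilde\mu_b\rangle$. Taking the superoperator trace of the defining identity yields

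$$
\sum_b\langle\mu_b,\tilde\mu_b\rangle=d^2. \tag{1}
$$

*Average and worst-case errors —* The second moment of the estimator is

$$
M(O|\rho)=\sum_b\langle\mu_b,\rho\rangle\langle O,\tilde\mu_b\rangle^2 .
$$

If $\|O\|_2\le1$, the variance lies between $M(O|\rho)-1$ and $M(O|\rho)$. For fidelity estimation we define

$$
M_{\rm av}=\int d\phi\,M(\mathbb P_\phi|I/d),\qquad M_{\rm wc}=\max_{\phi,\rho}M(\mathbb P_\phi|\rho),
$$

where $d\phi$ is the uniform probability measure. By linearity in $\rho$, $M_{\rm av}$ is also the average over uniformly random input states, and $M_{\rm av}\le M_{\rm wc}$. The quantity $M_{\rm wc}$ is the largest squared shadow norm of a rank-1 projector. With median-of-means, $O(M_{\rm wc}\,\epsilon^{-2}\log(m/\delta))$ shots suffice to estimate any $m$ such fidelities within $\epsilon$, with failure probability $\delta$ [2].

Since $\int d\phi\,\langle\phi|X|\phi\rangle^2=[\|X\|_2^2+(\operatorname{tr}X)^2]/[d(d+1)]$ for Hermitian $X$, we have

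$$
\sum_b w_b\|\tilde\mu_b\|_2^2\le d^2(d+1)M_{\rm av}. \tag{2}
$$

*Minimal frames —* If $n=d^2$, the elements form a basis and $\langle\mu_b,\tilde\mu_b\rangle=1$ for every $b$. Each observable then has exactly one unbiased single-shot estimator, which is the canonical estimator of Ref. [5]. Its sample mean attains the Cramér–Rao bound at full-rank states, because their outcome distributions fill an open subset of the probability simplex. For minimal frames, the lower bounds below therefore also constrain unbiased estimators that process many shots jointly.

## III. Bounds for arbitrary frames

**Theorem 1.** *Consider any measurement frame with $n$ outcomes and any dual frame.*

*(a) We have $M_{\rm av}\ge d/(d+1)$ and*

$$
M_{\rm av}\,M_{\rm wc}\ \ge\ \frac{d^4}{(d+1)\,n}. \tag{3}
$$

*(b) If every element has rank at most $k$, then $M_{\rm wc}\ge\Lambda/k$.*

*(c) If $n=d^2$, at least half of the elements satisfy $d/(4M_{\rm wc})\le k_b\le24M_{\rm av}$.*

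*Proof.* Let $\rho$ project onto a top eigenvector of $\mu_b$, and let $\phi$ be an eigenvector of $\tilde\mu_b$ with eigenvalue of largest modulus. The outcome $b$ alone contributes $\|\mu_b\|_{\rm op}\|\tilde\mu_b\|_{\rm op}^2$ to $M(\mathbb P_\phi|\rho)$. Hence $\|\tilde\mu_b\|_{\rm op}^2\le M_{\rm wc}k_b/w_b$. We also have $\|\mu_b\|_2^2\le w_b^2/k_b$. Hölder's inequality for Schatten norms now gives two estimates:

$$
|\langle\mu_b,\tilde\mu_b\rangle|\le\sqrt{M_{\rm wc}\,k_bw_b},\qquad
|\langle\mu_b,\tilde\mu_b\rangle|\le\frac{w_b\|\tilde\mu_b\|_2}{\sqrt{k_b}}. \tag{4}
$$

The effective rank cancels in their geometric mean. Summing that mean over $b$, and using Hölder's inequality with exponents $(2,4,4)$ and Eq. (2), we find

$$
\sum_b|\langle\mu_b,\tilde\mu_b\rangle|
\le M_{\rm wc}^{1/4}\sum_b w_b^{1/2}\big(w_b\|\tilde\mu_b\|_2^2\big)^{1/4}
\le\big[n\,d^4(d+1)M_{\rm av}M_{\rm wc}\big]^{1/4}. \tag{5}
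$$

Together with Eq. (1), this proves Eq. (3). The second estimate in Eq. (4), followed by Cauchy–Schwarz and Eq. (2), gives

$$
\sum_b\sqrt{k_b}\,|\langle\mu_b,\tilde\mu_b\rangle|\le\sqrt{d^3(d+1)M_{\rm av}}. \tag{6}
$$

The left side is at least $d^2$, which completes (a).

For (b), summing the first estimate in Eq. (4) gives $d^2\le\sqrt{kM_{\rm wc}\,nd}$.

For (c), recall that $\langle\mu_b,\tilde\mu_b\rangle=1$. If $k_b<d/(4M_{\rm wc})$, Eq. (4) forces $w_b>4/d$, which can hold for at most $d^2/4$ elements. Equation (6) gives $\sum_b\sqrt{k_b}\le d^2\sqrt{3M_{\rm av}/2}$, so at most $d^2/4$ elements have $k_b>24M_{\rm av}$. ∎

*The example of a SIC —* For a SIC, $\mu_b=\mathbb P_{\psi_b}/d$ and $\tilde\mu_b=(d+1)\mathbb P_{\psi_b}-I$. The 2-design identity gives $\sum_b\langle\phi|\tilde\mu_b|\phi\rangle^2=d^2$ for every $\phi$, so $M_{\rm av}=1$. All outcome probabilities are at most $1/d$, so $M_{\rm wc}\le d$, and equality follows from (b). A SIC thus saturates Eq. (3) up to the factor $(d+1)/d$.

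## IV. Frames that attain the bounds

**Theorem 2.** *Let $d^2\le n\le d^3$ and $1\le t\le\sqrt\Lambda$. There is a measurement frame with at most $n$ outcomes, all of rank at most $3t$, and a dual frame, such that*

$$
M_{\rm av}\le Ct,\qquad M_{\rm wc}\le C\Lambda/t .
$$

Taking $t=\sqrt\Lambda$ and using Theorem 1 answers the question posed in the introduction.

**Corollary.** *For $d^2\le n\le d^3$, the infimum of $M_{\rm wc}$, over all frames with at most $n$ outcomes and their dual frames, lies between $\sqrt{2\Lambda/3}$ and $C\sqrt\Lambda$. For minimal frames it is $\Theta(\sqrt d)$. In any minimal frame with $M_{\rm wc}\le\gamma\sqrt d$, at least half of the elements have effective rank between $\sqrt d/(4\gamma)$ and $24\gamma\sqrt d$.*

The idea is to split the system into two factors, of dimensions $r\approx t$ and $L\approx d/t$. The first is measured with a very mixed minimal frame, and the second with a rank-1 minimal frame. These have worst-case errors of order $r$ and $L$, which would multiply in a tensor product. We instead let the outcome on the first factor select a random rotation of the frame on the second, and show that the errors then add. A further block of elements handles dimensions that do not factorize.

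*Building blocks —* Fix an odd integer $r\le d/2$, and write

$$
d=Lr+s,\qquad L\ge1,\qquad r\le s<2r .
$$

We use three families of operators, whose properties are verified in Appendix A.

1. On $\mathbb C^L$, let $N_{ll}=|l\rangle\langle l|$. For $l<l'$, let $N_{ll'}$ and $N_{l'l}$ be $2/L$ times the projectors onto $(|l\rangle+|l'\rangle)/\sqrt2$ and $(|l\rangle+\mathrm i|l'\rangle)/\sqrt2$, respectively. We label these $L^2$ operators by $\alpha$, and write $N'_\alpha$ for the same family on $\mathbb C^s$.

2. On $\mathbb C^r$, for $a=(x,z)\in\mathbb Z_r^2$, let $\Pi_a|j\rangle=e^{4\pi\mathrm iz(x-j)/r}|2x-j\rangle$, and set
$$
\tau_a=\frac{2I+\Pi_a}{r^2},\qquad T_a=\Pi_a-\frac{2I}{2r+1}.
$$

3. For $y=(x,z)$ with $0\le x<s$ and $z\in\mathbb Z_r$, define $Y_y:\mathbb C^s\to\mathbb C^r$ by
$$
Y_y=\sum_{j=0}^{r-1}e^{2\pi\mathrm izj/r}\,|j\rangle\langle j+x\bmod s| .
$$
Put $a(y)=(x\bmod r,z)$. Each $a$ has at most two preimages.

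*A basis of positive operators —* Choose a unitary $U_a$ on $\mathbb C^L$ for each $a$, and let $u_{a,l}=U_a|l\rangle$. On $\mathbb C^d=(\mathbb C^L\otimes\mathbb C^r)\oplus\mathbb C^s$ define

$$
E^{(1)}_{a,\alpha}=\big(U_aN_\alpha U_a^\dagger\otimes\tau_a\big)\oplus0,\qquad E^{(2)}_\alpha=0\oplus N'_\alpha,
$$

$$
E^{(3)}_{y,l,\zeta}=\begin{pmatrix}|u\rangle\langle u|\otimes\tau_{a(y)}&\dfrac{\zeta\,|u\rangle\otimes Y_y}{r^2\sqrt L}\\[3mm]\dfrac{\bar\zeta\,\langle u|\otimes Y_y^\dagger}{r^2\sqrt L}&\dfrac{I}{r^2L}\end{pmatrix},
$$

where $u=u_{a(y),l}$ and $\zeta\in\{1,\mathrm i\}$. There are $L^2r^2+s^2+2Lrs=d^2$ operators in all, which we denote by $E_b$.

For a Hermitian operator $O=\begin{pmatrix}O_1&B\\B^\dagger&O_2\end{pmatrix}$, define Hermitian operators $X_a$ on $\mathbb C^L$ and vectors $\beta_y\in\mathbb C^L$ by

$$
X_a=\operatorname{tr}_{\mathbb C^r}[O_1(I\otimes T_a)],\qquad B=\frac1r\sum_y|\beta_y\rangle\otimes Y_y .
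$$

For $\sigma\ge0$ on $\mathbb C^L$, set

$$
D_a(\sigma)=L\sum_l\langle u_{a,l}|\sigma|u_{a,l}\rangle\,|u_{a,l}\rangle\langle u_{a,l}|, \tag{7}
$$

$$
Q(\sigma,O)=\sum_a\operatorname{tr}[D_a(\sigma)X_a^2]+\sum_y\langle\beta_y|D_{a(y)}(\sigma)|\beta_y\rangle .
$$

The following deterministic statement is proved in Appendix B.

**Lemma 1.** *For any choice of the $U_a$, the $E_b$ are positive semidefinite, have rank less than $3r$, form a basis of the Hermitian operators, and satisfy $I\le\sum_bE_b\le39I$. Let $O=\sum_bc_bE_b$, let $\rho\ge0$ have trace at most one, and let $\sigma$ be the partial trace over $\mathbb C^r$ of the upper left block of $\rho$. Then*

$$
\sum_bc_b^2\langle E_b,\rho\rangle\le36\big[Q(\sigma,O)+r\|O\|_2^2\big]. \tag{8}
$$

*Moreover,*

$$
\sum_a\|X_a\|_2^2+\sum_y\|\beta_y\|^2\le r\|O\|_2^2 . \tag{9}
$$

*The measurement and its dual frame —* Let $K=\lfloor n/d^2\rfloor$, and take $K$ such bases $E_{\nu,b}$, each with its own unitaries $U_{\nu,a}$. Put

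$$
S=\frac1K\sum_{\nu,b}E_{\nu,b},\qquad\mu_{\nu,b}=\frac1KS^{-1/2}E_{\nu,b}S^{-1/2}.
$$

This is a measurement frame with $Kd^2\le n$ outcomes. To estimate $O$, we assign to the outcome $(\nu,b)$ the coefficient of $E_{\nu,b}$ in the expansion of $O'=S^{1/2}OS^{1/2}$ in the $\nu$th basis. This rule is linear in $O$ and unbiased, so it defines a dual frame.

Applying Eq. (8) to $\rho'=S^{-1/2}\rho S^{-1/2}$, whose trace is at most one, gives

$$
M(O|\rho)\le36\Big[\frac1K\sum_\nu Q_\nu(\sigma,O')+r\|O'\|_2^2\Big], \tag{10}
$$

with $\sigma$ obtained from $\rho'$. The operator $O'$ has the same rank as $O$, and its Schatten norms are at most $39$ times those of $O$. We also record that $L/K\le2\Lambda/r$.

*Average error —* For $\rho=I/d$ we have $\rho'\le I/d$, so $\sigma\le I/L$ and $D_{\nu,a}(\sigma)\le I$. Equations (9) and (10) give

$$
M_{\rm av}\le Cr \tag{11}
$$

for every choice of unitaries.

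*Worst-case error —* If $O$ is a rank-1 projector, then $O'$ is at most $39$ times such a projector. It therefore suffices to bound $Q_\nu(\sigma,\mathbb P_\phi)$. Write

$$
\phi=\xi\oplus\chi,\qquad\xi=\sum_l|l\rangle\otimes\xi_l .
$$

From the definitions,

$$
X_a|l\rangle=(I\otimes\langle T_a\xi_l|)\,\xi,\qquad\beta_y=(I\otimes\langle Y_y\chi|)\,\xi. \tag{12}
$$

For an operator $\omega$ on $\mathbb C^r\oplus\mathbb C^s$ with diagonal blocks $\omega_1,\omega_2$, define the positive maps

$$
\mathcal G_a(\omega)=\frac14\Big[T_a\omega_1T_a+\sum_{y:\,a(y)=a}Y_y\omega_2Y_y^\dagger\Big].
$$

Take $\omega=\big(\sum_l|\xi_l\rangle\langle\xi_l|\big)\oplus|\chi\rangle\langle\chi|$, which is a state. Equation (12) gives the identity

$$
\sum_\nu Q_\nu(\sigma,\mathbb P_\phi)=4\,\langle\xi|\sum_{\nu,a}D_{\nu,a}(\sigma)\otimes\mathcal G_a(\omega)\,|\xi\rangle. \tag{13}
$$

This is the step that uses the rank of the target. The operator on the right involves only a state $\sigma$ in dimension $L$ and a state $\omega$ in dimension $r+s$, and the maximization over $\xi$ is absorbed into its norm. The next lemma, proved in Appendix C, controls that norm.

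**Lemma 2.** *Let $D_1,\dots,D_J$ be defined as in Eq. (7) from independent Haar unitaries on $\mathbb C^L$. Let $\mathcal G_j$ be fixed positive linear maps from operators on $\mathbb C^p$ to operators on $\mathbb C^q$, such that $\mathcal G_j(\omega)\le I$ and $\sum_j\mathcal G_j(\omega)\le gI$ for every state $\omega$. With probability at least $1/2$, all states $\sigma$ and $\omega$ satisfy*

$$
\Big\|\sum_jD_j(\sigma)\otimes\mathcal G_j(\omega)\Big\|_{\rm op}\le C\,(g+L+p+\ln q).
$$

*Proof of Theorem 2.* Let $r$ be the largest odd integer not exceeding $t$. Then $t/3<r\le t\le\sqrt d$, and $r\le d/2$ as required. By Eqs. (A2) and (A3), the maps $\mathcal G_a$, repeated for each $\nu$, satisfy the hypotheses of Lemma 2 with $p<3r$, $q=r$ and $g=Kr/4$.

Fix unitaries for which its conclusion holds. That conclusion is uniform in $\sigma$ and $\omega$, so the dependence of $S$ on the unitaries causes no difficulty. Equations (10) and (13) give

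$$
M_{\rm wc}\le C\Big(r+\frac LK\Big)\le C\Big(t+\frac\Lambda t\Big).
$$

Since $t\le\Lambda/t$, this and Eq. (11) prove the theorem. ∎

*A deterministic version —* Suppose that $K=1$, that $L$ is a prime power, and that $r^2\le L+1$. We can then take the $U_a$ to be distinct members of a complete set of mutually unbiased bases [11]. For a state $\sigma$ this gives $\sum_aD_a(\sigma)\le L(I+\sigma)\le2LI$, which replaces Lemma 2. In the corresponding dimensions we obtain explicit minimal frames on the optimal curve, down to $M_{\rm wc}=O(d^{2/3})$.

## V. Observables of higher rank

Let $M_R$ be the maximum of $M(O|\rho)$ over all states and all Hermitian $O$ with $\operatorname{rank}O\le R$ and $\|O\|_2\le1$, so that $M_1=M_{\rm wc}$. Let $M_R^*$ be its infimum over frames with at most $n$ outcomes and their dual frames.

**Theorem 3.** *For $d^2\le n\le d^3$ and $1\le R\le d$,*

$$
\tfrac15\min\{\Lambda,\sqrt{R\Lambda}\}\ \le\ M_R^*\ \le\ C\min\{\Lambda,\ \sqrt{R\Lambda\ln d}+\ln d\}.
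$$

The proof is in Appendix D. The optimum thus grows as $\sqrt{R\Lambda}$, up to logarithmic factors, until it saturates at $\Theta(\Lambda)$ for $R\ge\Lambda$. For unrestricted observables, mixed elements gain at most a constant factor.

## VI. Relation with earlier work

*Rank-1 frames —* The closest result is Proposition 2 of Ref. [10]. It bounds the worst-case squared shadow norm of the traceless part of $\mathbb P_\phi$ from below by $(d^2-1)^2/(nd)$, for rank-1 frames and the canonical estimator. The case $k=1$ of Theorem 1(b) is essentially that result, for an arbitrary dual frame. Theorem 2 shows that the bound fails by a factor of order $\sqrt\Lambda$ once higher rank is allowed. At the same time, Eq. (3) shows that the threshold $n=\Omega(d^3)$ for constant error, found in Ref. [10], holds for elements of any rank. Table I summarizes the comparison.

| Outcomes | $M_{\rm wc}$ for rank-1 frames | Optimal $M_{\rm wc}$, any rank |
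|---|---|---|
| $n=d^2$ | $\ge d$, with equality for a SIC | $\Theta(\sqrt d)$ |
| $d^2\le n\le d^3$ | $\ge d^3/n$ | $\Theta(\sqrt{d^3/n})$ |
| $(2+\eta)N$ bits per shot on $N$ qubits, $0\le\eta\le1$ | $\ge2^{(1-\eta)N}$ | $\Theta(2^{(1-\eta)N/2})$ |

**Table I.** Worst-case error of fidelity estimation with a fixed dual frame.

*Sources of the ingredients —* The operators $N_\alpha$ are a reweighting of the basis used by Caves, Fuchs and Schack [12], who also normalize it by $S^{-1/2}$. The $\Pi_a$ are the discrete phase-point operators [13], and the $\tau_a$ are proportional to a depolarized version of Appleby's measurement [14]. Lemma 2 combines Tropp's matrix Laplace method [15] with a net argument of the kind used for randomizing maps [16] and for sparsifying POVMs [17].

*Observable-dependent estimators —* When $n>d^2$, a different dual frame can be chosen for each target [18,19]. Our lower bounds concern one dual frame that serves all targets, and do not cover that setting. For $n=d^2$ the two settings coincide.

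## VII. Conclusions and outlook

For fidelity estimation with a fixed dual frame and $d^2\le n\le d^3$ outcomes, we have determined the attainable pairs of average and worst-case errors up to constants. The frames singled out by the average error lie at one end of the trade-off. The worst-case error is minimized at the other end, where the average and the worst case are comparable.

We have not optimized the constants, which are large, so the advantage over a SIC is established only asymptotically. We have also not studied the circuit cost of the measurements. Three further questions remain open: whether the $\sqrt d$ scaling can be reached deterministically, whether the logarithms in Theorem 3 can be removed, and whether the optimum can be attained by tight frames. For minimal frames, a natural candidate for the last would be a generalized SIC [7,14] of purity about $d^{-1/2}$.

## Appendix A: Properties of the building blocks

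*The operators $N_\alpha$ —* For Hermitian $X$, the equation $X=\sum_\alpha x_\alpha N_\alpha$ has the unique real solution

$$
x_{ll'}-\mathrm ix_{l'l}=LX_{ll'}\quad(l<l'),\qquad x_{ll}=X_{ll}-\frac1L\sum_{l'\ne l}(x_{ll'}+x_{l'l}).
$$

Hence $|x_{ll}|\le\sqrt2\sum_{l'}|X_{ll'}|$, and so $x_{ll}^2\le2L(X^2)_{ll}$. For $l\ne l'$ we have $N_{ll'}\le\frac2L(|l\rangle\langle l|+|l'\rangle\langle l'|)$ and $x_{ll'}^2+x_{l'l}^2=L^2|X_{ll'}|^2$. It follows that

$$
I\le\sum_\alpha N_\alpha\le5I,\qquad\sum_\alpha x_\alpha^2N_\alpha\le4L\sum_l(X^2)_{ll}\,|l\rangle\langle l| . \tag{A1}
$$

The same statements hold for the $N'_\alpha$, with $s$ in place of $L$.

*The operators $\tau_a$ and $T_a$ —* For odd $r$, direct calculation shows that each $\Pi_a$ is Hermitian and unitary, and that

$$
\operatorname{tr}\Pi_a=1,\qquad\langle\Pi_a,\Pi_{a'}\rangle=r\delta_{aa'},\qquad\sum_a\Pi_a=rI .
$$

Consequently $I/r^2\le\tau_a\le3I/r^2$ and $r\langle\tau_a,T_{a'}\rangle=\delta_{aa'}$. Thus $(rT_a)$ is the basis dual to $(\tau_a)$.

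Since the $\Pi_a$ are an orthogonal basis, $\sum_a\Pi_aZ\Pi_a=r\operatorname{tr}(Z)I$. Put $\theta=2r/(2r+1)$, so that $T_a=\Pi_a-\theta I/r$. Expanding gives

$$
\sum_aT_aZT_a=r\operatorname{tr}(Z)I-(2\theta-\theta^2)Z,\qquad
\sum_a|\langle T_a,Z\rangle|^2=r\,\big\|Z-\tfrac\theta r\operatorname{tr}(Z)I\big\|_2^2 .
$$

As $0<\theta<1$, we obtain, for $\omega\ge0$ and arbitrary $Z$,

$$
\|T_a\|_{\rm op}\le2,\qquad\sum_aT_a\omega T_a\le r\operatorname{tr}(\omega)I,\qquad\sum_a|\langle T_a,Z\rangle|^2\le r\|Z\|_2^2 . \tag{A2}
$$

*The operators $Y_y$ —* Different values of $x$ give matrices with disjoint supports, and different values of $z$ give orthogonal characters. The $Y_y$ are therefore an orthogonal basis of the $r\times s$ matrices, with

$$
Y_yY_y^\dagger=I,\qquad\langle Y_y,Y_{y'}\rangle=r\delta_{yy'},\qquad\sum_yY_y\omega Y_y^\dagger=r\operatorname{tr}(\omega)I. \tag{A3}
$$

## Appendix B: Proof of Lemma 1

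*Positivity and normalization —* The Schur complement of the lower right block of $E^{(3)}_{y,l,\zeta}$ is $|u\rangle\langle u|\otimes(\tau_{a(y)}-I/r^2)\ge0$, so this operator is positive semidefinite. Its range lies in $(u\otimes\mathbb C^r)\oplus\mathbb C^s$, of dimension less than $3r$. The other elements are clearly positive semidefinite, with rank at most $r$.

A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal, so

$$
E^{(3)}_{y,l,\zeta}\le\Big(\frac6{r^2}|u\rangle\langle u|\otimes I\Big)\oplus\frac{2I}{r^2L}. \tag{B1}
$$

The $E^{(3)}$ thus sum to at most $24I$. By Eq. (A1), the other two families together sum to an operator between $I$ and $15I$.

*Proof of Eq. (9) —* Applying the last bound in Eq. (A2) to each $r\times r$ block of $O_1$ gives $\sum_a\|X_a\|_2^2\le r\|O_1\|_2^2$. Equation (A3) gives $\sum_y\|\beta_y\|^2=r\|B\|_2^2$. Adding the two proves Eq. (9).

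*Expansion of an observable —* Define real coefficients $f_{y,l,\zeta}$ by

$$
f_{y,l,1}+\mathrm if_{y,l,\mathrm i}=r\sqrt L\,\langle u_{a(y),l}|\beta_y\rangle .
$$

Then

$$
\sum f_{y,l,\zeta}E^{(3)}_{y,l,\zeta}=\begin{pmatrix}\sum_{a,l}h_{a,l}\,|u_{a,l}\rangle\langle u_{a,l}|\otimes\tau_a&B\\B^\dagger&h_0I\end{pmatrix},
$$

where

$$
h_{a,l}=\sum_{y:\,a(y)=a}\ \sum_\zeta f_{y,l,\zeta},\qquad h_0=\frac1{r^2L}\sum_{y,l,\zeta}f_{y,l,\zeta}.
$$

We cancel the two diagonal blocks by assigning the coefficients $-h_{a,l}$ to $E^{(1)}_{a,ll}$, and $-h_0$ to each $E^{(2)}_{ll}$.

It remains to produce $O_1$ and $O_2$. Duality gives $O_1=\sum_arX_a\otimes\tau_a$. We expand each $rX_a$ in the basis $U_aN_\alpha U_a^\dagger$, and $O_2$ in the basis $N'_\alpha$. Thus the $d^2$ operators $E_b$ span the Hermitian operators, and hence form a basis.

*Proof of Eq. (8) —* Write $Q=Q^{(1)}+Q^{(2)}$ for the sums over $a$ and over $y$, and put $p_{a,l}=\langle u_{a,l}|\sigma|u_{a,l}\rangle$. The definition of $f$ gives

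$$
\sum f_{y,l,\zeta}^2=r^3L\|B\|_2^2,\qquad\sum f_{y,l,\zeta}^2\,p_{a(y),l}=r^2Q^{(2)} .
$$

The expansion has five groups of coefficients. For each group, we bound the sum of the squared coefficients weighted by $\langle E_b,\rho\rangle$.

1. By Eq. (B1), the $f_{y,l,\zeta}$ contribute at most $6Q^{(2)}+2r\|B\|_2^2$.
2. Each $h_{a,l}$ is a sum of at most four terms, and $\langle E^{(1)}_{a,ll},\rho\rangle\le3p_{a,l}/r^2$. These coefficients contribute at most $12Q^{(2)}$.
3. By Cauchy–Schwarz over $2Lrs$ terms, $h_0^2\le2s\|B\|_2^2$. This group contributes at most $4r\|B\|_2^2$.
4. By Eq. (A1) and $\tau_a\le3I/r^2$, the expansion of $O_1$ contributes at most $12Q^{(1)}$.
5. By Eq. (A1), the expansion of $O_2$ contributes at most $4s\|O_2\|_2^2\le8r\|O_2\|_2^2$.

Each $c_b$ is a sum of coefficients from at most two groups. Therefore

$$
\sum_bc_b^2\langle E_b,\rho\rangle\le2\big[12Q^{(1)}+18Q^{(2)}+6r\|B\|_2^2+8r\|O_2\|_2^2\big],
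$$

which implies Eq. (8). ∎

## Appendix C: Estimates for random bases

*Standard tools —* For independent random Hermitian matrices $Z_j$ and $\vartheta>0$, Theorem 3.6 of Ref. [15] states that

$$
\Pr\Big[\lambda_{\max}\Big(\sum_jZ_j\Big)\ge v\Big]\le e^{-\vartheta v}\operatorname{tr}\exp\Big(\sum_j\log\mathbb E\,e^{\vartheta Z_j}\Big). \tag{C1}
$$

The unit sphere of $\mathbb C^L$ has a $1/2$-net with at most $5^{2L}$ points. The maximum of a seminorm on the sphere is at most twice its maximum on such a net.

For a uniformly random unit vector $u\in\mathbb C^L$ and a fixed unit vector $\psi$,

$$
\mathbb E\big(L|\langle u|\psi\rangle|^2\big)^m=\frac{L^m\,m!}{L(L+1)\cdots(L+m-1)}\le m!\,. \tag{C2}
$$

*Proof of Lemma 2 —* Fix unit vectors $\psi\in\mathbb C^L$ and $e\in\mathbb C^p$, and write $D=D_j(\mathbb P_\psi)$ and $G_j=\mathcal G_j(\mathbb P_e)$. For any unit vector $\varphi$, Hölder's inequality and Eq. (C2) give

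$$
\langle\varphi|\mathbb ED^m|\varphi\rangle=L^{m+1}\,\mathbb E\big[|\langle u|\psi\rangle|^{2m}|\langle u|\varphi\rangle|^2\big]\le(m+1)!\,.
$$

Hence $\mathbb Ee^{D/2}\le\sum_{m\ge0}(m+1)2^{-m}I=4I$.

For $0\le\gamma\le1$, convexity gives $e^{\gamma x}\le1+\gamma(e^x-1)$. We apply this to the commuting operators $D\otimes I/2$ and $I\otimes G_j$, and take expectations:

$$
\mathbb E\,e^{D\otimes G_j/2}\le I+(\mathbb Ee^{D/2}-I)\otimes G_j\le I+3I\otimes G_j .
$$

The logarithm is operator monotone, and $\log(I+3G_j)\le3G_j$. Define

$$
F(\psi,e)=\Big\|\sum_jD_j(|\psi\rangle\langle\psi|)\otimes\mathcal G_j(|e\rangle\langle e|)\Big\|_{\rm op}^{1/2}.
$$

Equation (C1) with $\vartheta=1/2$, and monotonicity of the trace exponential, give

$$
\Pr[F(\psi,e)^2\ge v]\le Lq\,e^{3g-v/2}.
$$

Choose $v=6g+4(L+p)\ln5+2\ln(2Lq)$. By a union bound, with probability at least $1/2$ we have $F^2\le v$ on the product of two $1/2$-nets.

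In each argument separately, $F$ is a supremum of square roots of positive semidefinite Hermitian forms, and hence a seminorm. Two applications of the net bound give $F^2\le16v$ for all unit vectors. Convexity extends the estimate to mixed $\sigma$ and $\omega$. ∎

*A bound on the individual norms —* For Theorem 3 we need a second estimate. We write $x_+=\max\{x,0\}$.

**Lemma 3.** *Let $D_1,\dots,D_J$ be as in Lemma 2, and put $\lambda=2\ln(2LJ)$. With probability at least $1/2$, every state $\sigma$ satisfies*

$$
\sum_j\big(\|D_j(\sigma)\|_{\rm op}-4\lambda\big)_+\le CL .
$$

*Proof.* Put $z_j(\psi)=\|D_j(|\psi\rangle\langle\psi|)\|_{\rm op}=L\max_l|\langle u_{j,l}|\psi\rangle|^2$. For a fixed unit $\psi$, Eq. (C2) gives $\mathbb Ee^{z_j/2}\le2L$. Thus $\mathbb Ee^{(z_j-\lambda)_+/2}\le1+1/J$, and independence gives

$$
\Pr\Big[\sum_j(z_j-\lambda)_+\ge v\Big]\le e^{1-v/2}.
$$

Take $v=4L\ln5+4$. With probability at least $1/2$, every $\psi$ in a $1/2$-net and every index set $\mathcal J$ satisfy

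$$
\sum_{j\in\mathcal J}z_j(\psi)\le\lambda|\mathcal J|+v .
$$

The square root of the left side is a seminorm in $\psi$. The net bound and convexity therefore give $\sum_{j\in\mathcal J}\|D_j(\sigma)\|_{\rm op}\le4\lambda|\mathcal J|+4v$ for all states $\sigma$. Now choose $\mathcal J=\{j:\|D_j(\sigma)\|_{\rm op}>4\lambda\}$. ∎

## Appendix D: Proof of Theorem 3

*Lower bound —* The bound decreases with $n$, so we may assume that the frame has exactly $n$ outcomes. Split $\tilde\mu_b=G_b+H_b$, where $G_b$ retains the $R$ eigenvalues of largest modulus. If $G_b\ne0$, testing $O=G_b/\|G_b\|_2$ on a top eigenvector of $\mu_b$ gives

$$
\|G_b\|_2^2\le M_Rk_b/w_b .
$$

This also holds trivially when $G_b=0$. It follows that $|\langle\mu_b,G_b\rangle|\le\sqrt{M_Rw_b}$, and these terms sum to at most $\sqrt{M_R\,nd}$.

The remainder satisfies $\|H_b\|_{\rm op}^2\le M_Rk_b/(Rw_b)$ and $\|H_b\|_2\le\|\tilde\mu_b\|_2$. The derivation of Eq. (5) therefore applies to $H_b$, with $M_R/R$ in place of $M_{\rm wc}$. Using Eq. (1) and $M_{\rm av}\le M_R$, we obtain

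$$
d^2\le\sqrt{M_R\,nd}+\big[n\,d^4(d+1)M_R^2/R\big]^{1/4}.
$$

One of the two terms is at least $d^2/2$. Hence $M_R\ge\Lambda/4$ or $M_R^2\ge R\Lambda/24$, which proves the lower bound.

*First upper bound —* Use the frame of Sec. IV with $r=1$, so that there is a single $a$ and a single $y$. Lemma 2, with $p=q=1$, identity maps $\mathcal G_j$ and $g=K$, provides unitaries such that $\sum_\nu D_\nu(\sigma)\le C(K+L)I$ for all states $\sigma$. Equations (9) and (10) give

$$
M(O|\rho)\le C(1+L/K)\|O\|_2^2\le C\Lambda\|O\|_2^2 .
$$

*Second upper bound —* Let $r\le d/2$ be odd, and fix unitaries satisfying Lemma 3 with $J=Kr^2$. Then $\lambda\le C\ln d$.

For a rank-1 projector, Eq. (12) gives $\|X_a\|_2\le2$ and $\|\beta_y\|\le1$. By the spectral decomposition and the triangle inequality, a general Hermitian $O$ therefore satisfies

$$
\|X_a\|_2^2+\sum_{y:\,a(y)=a}\|\beta_y\|^2\le6\|O\|_1^2
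$$

for every $a$. Bound each $\|D_{\nu,a}(\sigma)\|_{\rm op}$ by $4\lambda$ plus its excess over $4\lambda$. We use Eq. (9) for the first part, and the last inequality with Lemma 3 for the second. Equation (10) then yields

$$
M(O|\rho)\le C\Big[r\ln d\,\|O\|_2^2+\frac\Lambda r\|O\|_1^2\Big].
$$

Since $\|O\|_1^2\le R\|O\|_2^2$, we have $M_R\le C(r\ln d+R\Lambda/r)$. Let $r$ be the largest odd integer not exceeding $\max\{1,\tfrac12\sqrt{R\Lambda/\ln(3d)}\}$. This is at most $d/2$, because $R,\Lambda\le d$, and it gives the stated bound. ∎
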